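# Deciding Faithful Capture of Acyclic Rule Bases: Complexity and Precision of Accordant Convex Coordinate-wise Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings express rules as inclusions between geometric regions. Charpenay and Schockaert recently studied convex coordinate-wise embeddings that use the same regions for encoding and decoding. They showed that some acyclic sets of closed path rules cannot be faithfully captured in this way, and gave a sufficient condition that can be tested in polynomial time. We prove that no polynomial-time condition is both sufficient and necessary. Deciding whether an acyclic rule base can be captured, in some dimension and with possibly unbounded regions, is coNEXP-hard and lies in EXPSPACE. If rules are nested at most $d$ levels deep, for any fixed $d\ge2$, the problem is complete for $\forall^D\cdot\exists\mathbb R$, a class containing both $\Pi_2^p$ and the existential theory of the reals. We also construct two-level rule bases with $O(k)$ rules that can be captured by polygons with integer coefficients, but only if some coefficient has $\Omega(2^k/k)$ bits.

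## 1. Introduction

A knowledge graph embedding assigns a vector to each entity and predicts facts from these vectors. In the region-based view (Gutiérrez-Basulto & Schockaert, 2018), a fact holds when the vectors of its two entities form a point in the region of its relation. The arrangement of the regions then determines which rules the model applies. An embedding is *faithful* to a rule base if it applies exactly the entailed rules. Efficient models typically use regions that are convex and *coordinate-wise*, meaning that they are products of planar sets.

Charpenay & Schockaert (2026) analysed coordinate-wise models for closed path rules. Every acyclic rule base can be faithfully captured if the regions may be non-convex, or if the encoder and decoder may use different regions (their Propositions 4.1 and 5.1). Standard training, however, produces *accordant* embeddings, with a single region per relation. For accordant convex embeddings, their analysis leaves a gap. They exhibit seven rules that cannot be captured (their Proposition 4.2), and they give a sufficient condition that can be tested in polynomial time (their Proposition 5.4 and Appendix F). This condition covers, among others, all rule bases of *height* one, where no head occurs in a body.

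We ask how far that condition can be improved. For accordant convex coordinate-wise embeddings of any dimension, with possibly unbounded regions, we establish the following:

- Capturability of acyclic rule bases is decidable, in exponential space.
- It is coNEXP-hard. Hence, without any complexity-theoretic assumption, every polynomial-time sufficient condition misses infinitely many capturable rule bases.
- For rule bases of height at most $d$, with $d\ge2$ fixed, it is complete for $\forall^D\cdot\exists\mathbb R$. Hardness already holds when a single relation violates the known condition.
- Some capturable rule bases of height two, with $O(k)$ rules, require numbers with $\Omega(2^k/k)$ bits, however many coordinates and polygon edges are used.

The three lower bounds come from one construction, which makes a single coordinate draw a prescribed configuration of points in the plane. The main difficulty is that faithfulness concerns *all* rules. When the configuration exists, we must also exclude every other non-entailed rule, including those that use our auxiliary relations in unintended ways.

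## 2. Background

**Preliminaries** A *word* $w=r_1\dots r_k$ over a finite set of relations stands for the composition $r_1\circ\dots\circ r_k$. A *closed path rule* has the form $w\subseteq r$, with non-empty body $w$ and head $r$. A *rule base* $\mathcal P$ is a finite set of such rules, and $\|\mathcal P\|$ is its total length. For words $w$ and $g$, we write $\mathcal P\models w\subseteq g$ if $w$ arises from $g$ by zero or more replacements of a head by a corresponding body. When $g$ is a single relation, this is ordinary entailment. It can be tested in polynomial time by context-free parsing.

A rule base is *acyclic* if no relation depends on itself. A relation that heads no rule then has *height* 0. The height of any other relation is one more than the largest height occurring in the bodies of its rules. The height of $\mathcal P$ is the largest height of a relation.

**Region-based Embeddings** A convex coordinate-wise embedding assigns to each relation $r$ a product $\eta(r)=\prod_i\eta_i(r)$ of convex sets $\eta_i(r)\subseteq\mathbb R^2$, one per dimension. A fact $r(e,f)$ is captured if, for each $i$, the $i$-th entries of the vectors of $e$ and $f$ form a point of $\eta_i(r)$. Let
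$$A\diamond B=\{(x,z)\mid\exists y.\ (x,y)\in A,\ (y,z)\in B\},\qquad \eta(r_1\dots r_k)=\eta(r_1)\diamond\dots\diamond\eta(r_k).$$

**Definition 2.1.** The embedding $\eta$ *faithfully captures* $\mathcal P$ if, for every non-empty word $w$ and every relation $r$, we have $\eta(w)\subseteq\eta(r)$ iff $\mathcal P\models w\subseteq r$. We call $\mathcal P$ *capturable* if some convex coordinate-wise embedding, of any finite dimension, does so.

This is the accordant case of Definition 3.4 of Charpenay & Schockaert (2026). A *polygon* is an intersection of finitely many closed half-planes, and may be degenerate or unbounded. It is *rational* if these half-planes have rational coefficients. Compositions preserve convex sets, polygons and rational polygons.

**Complexity Classes** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals. It contains NP and is contained in PSPACE (Canny, 1988). A language $L$ belongs to $\forall^D\cdot\exists\mathbb R$ if there are $L'\in\exists\mathbb R$ and a polynomial $p$ such that $I\in L$ iff $(I,y)\in L'$ for all $y\in\{0,1\}^{p(|I|)}$ (Blanc & Hansen, 2022). This class contains $\exists\mathbb R$ and $\Pi_2^p$. All hardness results refer to polynomial-time many-one reductions.

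## 3. Reasoning One Coordinate at a Time

Since the dimension is unrestricted, each unwanted rule can be excluded by a coordinate of its own.

**Definition 3.1.** A *coordinate* for $\mathcal P$ is a map $\eta$ from relations to convex subsets of $\mathbb R^2$ such that $\eta(w)\subseteq\eta(r)$ for every rule $w\subseteq r$ in $\mathcal P$, and $\eta(w)\ne\emptyset$ for every word $w$. It *refutes* $z\subseteq r$ if $\eta(z)\not\subseteq\eta(r)$.

Non-emptiness matters because one empty factor would make an inclusion hold in the whole product. Let $\ell(r)$ be the largest length of a word $w$ with $\mathcal P\models w\subseteq r$.

**Lemma 3.2.** *Let $\mathcal P$ be acyclic. Every factor of a faithful convex coordinate-wise embedding is a coordinate, and every non-entailed rule is refuted by one of the factors. Conversely, suppose every non-entailed rule $z\subseteq r$ with $|z|\le\ell(r)$ is refuted by some coordinate. Then $\mathcal P$ is capturable. If these coordinates consist of rational polygons, it is capturable with rational polygons.*

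The lemma does not yet give an algorithm. It quantifies over arbitrary convex sets, and non-emptiness is a condition on infinitely many words. Both obstacles can be removed with separation and Helly arguments.

**Proposition 3.3.** *Capturability of acyclic rule bases is in EXPSPACE. For each fixed $d$, capturability of rule bases of height at most $d$ is in $\forall^D\cdot\exists\mathbb R$.*

## 4. Encoding Point Configurations as Rule Bases

For $a<b<c$, let $\rho(a,b,c)=(b-a)/(c-a)$.

**Definition 4.1.** A *ratio system* of size $N\ge3$ is a set of constraints on reals $X_1<\dots<X_N$ and $Y_1<\dots<Y_N$. Each constraint has the form
$$\rho(X_p,X_i,X_{p'})<\rho(Y_q,Y_j,Y_{q'})\quad\text{or}\quad\rho(X_p,X_i,X_{p'})>\rho(Y_q,Y_j,Y_{q'}),$$
where $p<i<p'$ and $q<j<q'$.

The first form says that $(X_i,Y_j)$ lies above the line through $(X_p,Y_q)$ and $(X_{p'},Y_{q'})$. To encode many ratio systems in one rule base, we let a prefix of the rule body choose among them.

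**Definition 4.2.** A *selector* consists of:

- an acyclic rule base $\mathcal Q$ over a set $\Gamma$ of relations, with positive integer weights $\omega$, added along words, such that $\omega(w)=\omega(r)$ for every rule $w\subseteq r$ in $\mathcal Q$;
- a list of ratio constraints of a common size $N$;
- words over $\Gamma$ of a common weight $K\ge1$, called *gates*: an *order gate* $g_0$, finitely many *escape gates*, and a gate $g_\kappa$ for each listed constraint $\kappa$.

A word $\gamma$ *opens* $g$ if $\mathcal Q\models\gamma\subseteq g$. It is *critical* if it opens $g_0$ and no escape gate. It *selects* the system $S(\gamma)=\{\kappa\mid\gamma\text{ opens }g_\kappa\}$.

**The Rule Base** Let $n=3N$. Each $h\in\{1,\dots,N\}$ has a *centre index* $h^\circ=3h-1$ and two *side indices* $h^-=3h-2$ and $h^+=3h$. Take fresh relations $a_1,\dots,a_n,b_1,\dots,b_n,c,s$. For indices in $\{0,\dots,n\}$, put
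$$u_i=a_1\dots a_i,\qquad \bar u_p=a_{p+1}\dots a_n,\qquad \bar v_q=b_n\dots b_{q+1},\qquad v_j=b_j\dots b_1 .$$
The words $u_0,\bar u_n,\bar v_n,v_0$ are empty. We write $u=u_n$ and $v=v_n$.

A *test* is a tuple $\tau=(g,i,j,T)$, where $g$ is a gate, $i$ and $j$ are indices, and $T$ is a non-empty set of pairs of indices. Its *mirror image* is obtained by swapping $i$ with $j$ and reversing every pair in $T$. We use the following tests.

- *Escape tests:* $(g,0,0,\{(0,0)\})$ for each escape gate $g$.
- *Order tests:* for $1<l<n$, the tests $(g_0,l-1,0,\{(l,0),(l+1,0)\})$ and $(g_0,l+1,0,\{(l-1,0),(l,0)\})$, and their mirror images.
- *Ratio tests:* for each listed constraint $\kappa$, with indices as in Definition 4.1, the test $(g_\kappa,i^\circ,j^\circ,T)$, where
$$T=\{(p^-,q^+),(p'^-,q'^+),(p'^-,q^+)\}\ \text{ for }<,\qquad T=\{(p^+,q^-),(p'^+,q'^-),(p^+,q'^-)\}\ \text{ for }>.$$

The rule base $\mathcal P$ of the selector consists of $\mathcal Q$ and, for every test $\tau=(g,i,j,T)$, the following rules with a fresh relation $t_\tau$:
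$$\bar u_p\,c\,\bar v_q\subseteq t_\tau\qquad\text{for all }(p,q)\in T,\tag{1}$$
$$g\,u_i\,t_\tau\,v_j\subseteq s.\tag{2}$$
It is acyclic and can be computed from the selector in polynomial time.

To see the idea, consider a path labelled $\gamma ucv$ in one coordinate. Its $a$-part visits numbers $x_0,\dots,x_n$ and its $b$-part visits $y_n,\dots,y_0$. By (1), the region of $t_\tau$ contains the points $(x_p,y_q)$ with $(p,q)\in T$, and hence their convex hull. If $\gamma$ opens $g$ and this hull contains $(x_i,y_j)$, then (2) puts the endpoints of the path in the region of $s$. Avoiding this inference forces the point to lie outside the hull.

**Proposition 4.3.** *For the rule base $\mathcal P$ of a selector, the following are equivalent:*

1. *$\mathcal P$ is capturable.*
2. *$\mathcal P$ is capturable with rational polygons.*
3. *$S(\gamma)$ has a solution for every critical word $\gamma$.*

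**Example 4.4.** Let $\Gamma$ have a single element, of weight 1, and let $\mathcal Q=\emptyset$. Use that element as the order gate and as the gate of every constraint of a ratio system $S$, with no escape gates. The resulting rule base has height two, and it is capturable iff $S$ has a solution.

## 5. Hardness of Capturability

Ratio systems can express the realizability of order types, which is $\exists\mathbb R$-complete. The gates add a universal quantifier over bit strings. This matches the upper bound of Proposition 3.3.

**Proposition 5.1.** *For each fixed $d\ge2$, capturability of rule bases of height at most $d$ is $\forall^D\cdot\exists\mathbb R$-complete. In particular, it is both $\exists\mathbb R$-hard and $\Pi_2^p$-hard.*

Charpenay & Schockaert (2024; 2026) call a relation *regular* if no non-trivial entailed rule with that head repeats a relation. In our hard instances, every relation except $s$ is regular, and $s$ occurs in no body. A single exception to their sufficient condition thus already gives the full complexity of the bounded-height problem.

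When the height is unbounded, a gate can have exponential weight, and the word that opens it can describe an exponentially large object.

**Proposition 5.2.** *Capturability of acyclic rule bases is coNEXP-hard.*

**Corollary 5.3.** *Capturability of acyclic rule bases is in neither NP nor coNP. Every sufficient condition that can be tested in polynomial time fails on infinitely many capturable acyclic rule bases.*

By Proposition 4.3, these lower bounds hold for any class of convex regions that includes all rational polygons.

## 6. Capturable Rule Bases That Need High Precision

Ratio constraints can also simulate repeated squaring. As a result, a faithful embedding may exist while none can be written down with numbers of reasonable size.

**Proposition 6.1.** *For each $k\ge1$ there is a rule base $\mathcal P_k$ of height two, with $O(k)$ rules of length $O(k)$, that is capturable with rational polygons. There are also a knowledge graph $\mathcal G_k$ with $O(k)$ facts and a fact $s(e,f)$ not entailed by $\mathcal P_k\cup\mathcal G_k$. Every convex coordinate-wise embedding $\eta$ that faithfully captures $\mathcal P_k$ satisfies the following.*

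1. *Suppose the entity vectors capture $\mathcal G_k$ but not $s(e,f)$. Then, in some coordinate, two entities have distinct values that differ by less than $2^{-2^k}$ times the range of the entity values in that coordinate.*
2. *If the regions of $\eta$ are polygons, given by inequalities with integer coefficients, then some coefficient has $\Omega(2^k/k)$ bits.*

Neither bound depends on the dimension of $\eta$ or on the number of edges of its polygons.

## 7. Related Work

The closest work is that of Charpenay & Schockaert (2026), from which we take the problem and several ideas. They exclude long rules with one coordinate and each remaining rule with another, as we do in Lemma 3.2. Our order tests adapt the betweenness argument behind their seven-rule example. Lemma B.2 is a variant of their method of placing the steps of a path in convex position. None of our proofs relies on their propositions.

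Other work on faithfulness has mostly given constructions or particular counterexamples. This includes convex models with unrestricted cross-coordinate comparisons (Gutiérrez-Basulto & Schockaert, 2018), octagons (Charpenay & Schockaert, 2024), ordering constraints (Pavlovic et al., 2025) and embeddings of description logics (Bourgaux et al., 2024; Lacerda et al., 2024). The view of closed path rules as a grammar appears in Pavlovic et al. (2025). We know of no earlier complexity bounds for the capturability problem studied here, nor of precision bounds for it.

The hardness of realizing point configurations is due to Mnëv (1988) and Shor (1991); see Matoušek (2014) for an exposition. Goodman et al. (1990) used repeated squaring to obtain configurations that need exponentially many bits. Describing all invalid computations by short expressions with squaring goes back to Meyer & Stockmeyer (1972). Our contribution is Proposition 4.3, which transfers these phenomena to faithful embeddings, together with the upper bound of Proposition 3.3.

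## 8. Conclusions

For accordant convex coordinate-wise embeddings, the boundary between capturable and non-capturable acyclic rule bases is decidable but provably intractable. We determined its exact complexity for every fixed height of at least two. We also found that capturability may require exponentially many bits, so that expressivity results for real-valued regions need not carry over to implementations.

For unbounded height, a gap remains between coNEXP and EXPSPACE. Our positive constructions also use unbounded polygons with freely chosen slopes. The complexity for bounded regions, and for fixed shapes such as octagons, is not settled here.

## A. Proofs of Lemma 3.2 and Proposition 3.3

### A.1. Proof of Lemma 3.2

Let $\eta$ be faithful. By acyclicity, some relation $r_0$ heads no rule. For any word $w$, the rule $ww\subseteq r_0$ is not entailed, so $\eta(ww)\neq\emptyset$ and hence $\eta(w)\ne\emptyset$. Composition is computed factor by factor, and so is inclusion between non-empty products. This proves the first claim.

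For the converse, define the *length coordinate* by
$$\eta_0(r)=\{(x,y)\mid0\le y-x\le\ell(r)\}.$$
It is a coordinate, because $\sum_h\ell(r_h)\le\ell(r)$ for every rule $r_1\dots r_k\subseteq r$ in $\mathcal P$. It refutes $z\subseteq r$ whenever the values of $\ell$ along $z$ sum to more than $\ell(r)$. This includes the case $|z|>\ell(r)$, and the case where $z\ne r$ and $r$ occurs in $z$. The product of $\eta_0$ with one coordinate for each of the finitely many remaining non-entailed rules is faithful. ∎

### A.2. Replacing Convex Sets by Half-planes

A *generalized half-plane* is the set of points at which a triple $(f_1,f_2,f_3)$ of affine functions is lexicographically positive. Both this set and its complement are convex. Part (a) below is the classical separation theorem of Kakutani, in the plane.

**Lemma A.1.** *Let $A,B\subseteq\mathbb R^2$ be convex.*

*(a) If $A\cap B=\emptyset$, some generalized half-plane contains $A$ and misses $B$.*

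*(b) If $A\diamond B\subseteq H$ for a generalized half-plane $H$, there are generalized half-planes $H_1\supseteq A$ and $H_2\supseteq B$ with $H_1\diamond H_2\subseteq H$.*

*Proof.* (a) If one set is empty, take $f_1$ to be a suitable constant $\pm1$. Otherwise take a non-constant $f_1$ that is non-negative on $A$ and non-positive on $B$. Choose $f_2$ in the same way for the parts of $A$ and $B$ on the line $f_1=0$. At most one point remains, and a constant $f_3$ decides it.

(b) The set $\{(x,y)\mid\exists z.\ (y,z)\in B,\ (x,z)\notin H\}$ is convex and misses $A$. By (a), we obtain $H_1\supseteq A$ with $H_1\diamond B\subseteq H$. Now enlarge $B$ to $H_2$ in the same way. ∎

### A.3. Certifying Non-emptiness

A *filter* is a non-empty family of non-empty intervals of $\mathbb R$ that is closed under finite intersections and under passing to larger intervals. For $A\subseteq\mathbb R^2$, put $A^{-1}(I)=\{x\mid\exists y\in I.\ (x,y)\in A\}$. We say that $A$ *preserves* a filter $\mathcal J$ if $A^{-1}(I)\in\mathcal J$ for all $I\in\mathcal J$. We use Helly's theorem on the line: finitely many pairwise intersecting intervals have a common point.

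**Lemma A.2.** *Let every $\eta(r)$ be convex. Then $\eta(w)\ne\emptyset$ for all words $w$ iff some filter is preserved by all the sets $\eta(r)$, or by all their transposes.*

*Proof.* Let $D_w$ and $I_w$ be the projections of $\eta(w)$ on the first and second axis. If all $\eta(r)$ preserve $\mathcal J$, then starting from $\mathbb R\in\mathcal J$ we find $D_w\in\mathcal J$ for every $w$. The transposed case is symmetric.

Conversely, suppose all compositions are non-empty. Then every $I_w$ meets every $D_{w'}$. If two of the intervals $D_w$ are disjoint, every $I_w$ meets both of them, so the intervals $I_w$ intersect pairwise. After transposing if necessary, we may therefore assume that the $D_w$ intersect pairwise.

The intervals that contain some finite intersection $\bigcap_iD_{w_i}$ then form a filter. Let $I\supseteq\bigcap_iD_{w_i}$ and $x\in\bigcap_iD_{rw_i}$. The interval $\{y\mid(x,y)\in\eta(r)\}$ meets every $D_{w_i}$, so it meets $I$ by Helly's theorem. Thus $\eta(r)^{-1}(I)\supseteq\bigcap_iD_{rw_i}$, and $\eta(r)$ preserves the filter. ∎

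An interval belongs to a filter iff its upward closure and its downward closure both do. The upward closed members of a filter are determined by the supremum $a\in[-\infty,\infty]$ of their left endpoints and, if $a$ is finite, by which of $[a,\infty)$ and $(a,\infty)$ are members. The same applies downwards. A filter is therefore described by two reals and a constant number of bits, and membership is first-order definable from these parameters.

### A.4. Proof of Proposition 3.3

Let $\mathcal P$ have height at most $d$, and consider a rule $z_1\dots z_k\subseteq r$. We build a tree whose root is labelled $r$. A node labelled by a relation $r'$ has one child labelled $w$ for each rule $w\subseteq r'$ in $\mathcal P$. A node labelled $wr'$, with $w$ non-empty, has two children, labelled $w$ and $r'$. The tree has at most $(2\|\mathcal P\|)^{d+1}$ nodes.

Given a generalized half-plane $H_\nu$ for each node $\nu$, let $\eta'(r')$ be the intersection of the $H_\nu$ over all nodes labelled $r'$. An empty intersection is read as $\mathbb R^2$. We claim that the rule is refuted by some coordinate iff the $H_\nu$ can be chosen so that:

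(i) the children of a node labelled by a relation carry the same half-plane as that node, and $H_{\nu_1}\diamond H_{\nu_2}\subseteq H_\nu$ for every other node $\nu$, with children $\nu_1,\nu_2$;

(ii) there are reals $x_0,\dots,x_k$ with $(x_{h-1},x_h)\in\eta'(z_h)$ for all $h$, and $(x_0,x_k)\notin H_{\rm root}$;

(iii) all the sets $\eta'(r')$, or all their transposes, preserve a common filter.

Suppose these conditions hold. By (i) and induction on $|w|$, we have $\eta'(w)\subseteq H_\nu$ whenever $\nu$ is labelled $w$. So $\eta'$ captures every rule of $\mathcal P$. It is a coordinate by (iii) and Lemma A.2, and it refutes the given rule by (ii).

Conversely, let $\eta$ be a refuting coordinate, with a path $x_0,\dots,x_k$ along $z$ such that $(x_0,x_k)\notin\eta(r)$. Choose $H_{\rm root}\supseteq\eta(r)$ missing this point. Using Lemma A.1(b), go down the tree so that (i) holds and $H_\nu\supseteq\eta(w)$ whenever $\nu$ is labelled $w$. Then $\eta'(r')\supseteq\eta(r')$ for all $r'$. This gives (ii), and (iii) follows from Lemma A.2.

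By Helly's theorem, $\eta'(r')^{-1}(I)$ is the intersection of the sets $(H_\nu\cap H_{\nu'})^{-1}(I)$ over all pairs of nodes labelled $r'$, including equal nodes. Condition (iii) can thus be checked one pair of nodes at a time. All three conditions are now Boolean combinations of instances of finitely many fixed first-order formulas, each with a bounded number of real parameters. By Tarski's theorem, each of these formulas has a fixed quantifier-free equivalent. We obtain an existential sentence, computable in time polynomial in $k$ and $(2\|\mathcal P\|)^{d+1}$, that is true iff the rule can be refuted.

By Lemma 3.2, $\mathcal P$ is capturable iff every rule with a body of length at most $\|\mathcal P\|^d$ is entailed or has a true sentence. For fixed $d$, this is a $\forall^D\cdot\exists\mathbb R$ condition. In general, the rules and sentences have exponential size, and $\exists\mathbb R\subseteq\mathrm{PSPACE}$ gives the EXPSPACE bound. ∎

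## B. Proof of Proposition 4.3

The implication from 2 to 1 is trivial. We first list the rules entailed by $\mathcal P$. Apart from the trivial rules $r\subseteq r$, they are those entailed by $\mathcal Q$, the rules (1), and
$$\gamma\,u_i\,t_\tau\,v_j\subseteq s,\qquad\gamma\,u_i\bar u_p\,c\,\bar v_qv_j\subseteq s,\tag{3}$$
where $\tau=(g,i,j,T)$ is a test, $\gamma$ opens $g$, and $(p,q)\in T$.

### B.1. A Faithful Embedding Solves the Selected Systems

Let $\gamma$ be critical. The rule $\gamma ucv\subseteq s$ could only have the form (3) with $i=p$ and $j=q$. Only escape tests have $(i,j)\in T$, so this rule is not entailed. If $\mathcal P$ is capturable, some coordinate refutes it. The following lemma then shows that 1 implies 3.

**Lemma B.1.** *Let $\gamma$ be critical and let $\eta$ be a coordinate. Suppose $(o,x_0)\in\eta(\gamma)$, $(x_{l-1},x_l)\in\eta(a_l)$, $(x_n,y_n)\in\eta(c)$ and $(y_l,y_{l-1})\in\eta(b_l)$ for all $l$, while $(o,y_0)\notin\eta(s)$. Then $x_1,\dots,x_n$ and $y_1,\dots,y_n$ are strictly monotone. After negating either sequence if it is decreasing, $X_h=x_{h^\circ}$ and $Y_h=y_{h^\circ}$ solve $S(\gamma)$.*

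*Proof.* Let $\tau=(g,i,j,T)$ be a test such that $\gamma$ opens $g$. By (1), $\eta(t_\tau)$ contains $(x_p,y_q)$ for each $(p,q)\in T$. Since $(o,x_0)\in\eta(g)$, rule (2) gives $(x_i,y_j)\notin\eta(t_\tau)$. Hence
$$(x_i,y_j)\notin\operatorname{conv}\{(x_p,y_q)\mid(p,q)\in T\}.\tag{4}$$
For the order tests, (4) says that each of $x_{l-1}$ and $x_{l+1}$ is a strict extreme of $x_{l-1},x_l,x_{l+1}$. So $x_l$ lies strictly between them, and $x_1,\dots,x_n$ is strictly monotone. The mirror images give the same for the $y_l$. Negation preserves (4), so assume that both sequences increase.

Consider a selected constraint of type $<$. The hull in its test is the lower right half of the rectangle $[x_{p^-},x_{p'^-}]\times[y_{q^+},y_{q'^+}]$. The point $(x_{i^\circ},y_{j^\circ})$ lies in this rectangle, so by (4) it lies strictly above the diagonal. As $\rho$ is decreasing in its first and third arguments,
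$$\rho(X_p,X_i,X_{p'})<\rho(x_{p^-},x_{i^\circ},x_{p'^-})<\rho(y_{q^+},y_{j^\circ},y_{q'^+})<\rho(Y_q,Y_j,Y_{q'}).$$
Type $>$ is the mirror image. ∎

### B.2. Building Blocks

Call a region *rising* if it is a non-empty rational polygon with a recession direction whose two entries are positive. It then contains the graph of an increasing affine function on some half-line $[M,\infty)$. If all regions are rising, every composition is non-empty, since a path can start far enough to the right. All regions constructed below are rising. We write $\mathbb R_+=[0,\infty)$.

**Lemma B.2.** *Let $\mathcal Q$ and $\omega$ be as in Definition 4.2, let $\gamma$ be a non-empty word, and let $x^*$ be rational. There are a coordinate $\eta$ for $\mathcal Q$, with rising regions, and a rational $o$ such that:*

*(a) all regions lie in $[o,\infty)\times\mathbb R$, and $(o,x^*)\in\eta(\gamma)$;*

*(b) if $\omega(g)=\omega(\gamma)$ and $(o,y)\in\eta(g)$, then $y\le x^*$, with equality only if $\gamma$ opens $g$.*

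*Proof.* Let $F(x)=x+2-1/(1+x)$ on $\mathbb R_+$. Every iterate $F^m$ with $m\geq1$ is strictly concave, has derivative greater than 1, and satisfies $F^m(x)>x$. Write $\gamma=r_1\dots r_k$ and $\pi_h=F^{\omega(r_1\dots r_h)}(0)$, so that $0=\pi_0<\dots<\pi_k$. It suffices to treat $o=0$ and $x^*=\pi_k$, as we can afterwards translate along the diagonal. Put
$$E_r=\{(\pi_h,\pi_{h'})\mid h<h',\ \mathcal Q\models r_{h+1}\dots r_{h'}\subseteq r\},\qquad A_r=E_r\cup\{(x,y)\mid x\ge0,\ 0\le y<F^{\omega(r)}(x)\}.$$
The points of $E_r$ lie on the graph of $F^{\omega(r)}$. By strict concavity, $A_r$ is convex. It contains $(0,0)$ and is closed under adding $\mathbb R_+(1,1)$.

Let $(x,y)$ lie in the composition of the sets $A_r$ along a word $g$. By monotonicity, $y\le F^{\omega(g)}(x)$, and equality forces every step to lie in the corresponding $E_r$. In that case $(x,y)=(\pi_h,\pi_{h'})$ with $\mathcal Q\models r_{h+1}\dots r_{h'}\subseteq g$. The sets $A_r$ therefore capture the rules of $\mathcal Q$ and satisfy (a) and (b).

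To obtain polygons, define $\eta(r)=\operatorname{conv}(Z_r)+\mathbb R_+(1,1)$ by induction on height. Here $Z_r$ consists of $(0,0)$, the points of $E_r$, and the vertices of $\eta(w)$ for all rules $w\subseteq r$. Each such $\eta(w)$ is a non-empty rational polygon in $\mathbb R_+^2$. It stays within bounded distance of the diagonal and is closed under adding $\mathbb R_+(1,1)$. It is thus the hull of its vertices plus this ray, so $\eta(w)\subseteq\eta(r)$. Inductively $E_r\subseteq\eta(r)\subseteq A_r$, which preserves (a) and (b). ∎

We call $c$ and the relations $t_\tau$ *middle letters*. The next lemma adds the gates to a choice of regions for the other letters.

**Lemma B.3.** *Let $\gamma$ be a word over $\Gamma$ of weight $K$, and let $w$ be a word of $a$-, $b$- and middle letters. Suppose these letters have rising regions that capture the rules (1), and let $(x_0,y_0)\in\eta(w)$ be rational. Suppose that for every test $\tau=(g,i,j,T)$:*

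*(a) $\eta(u_it_\tau v_j)\subseteq[x_0,\infty)\times[y_0,\infty)$;*

*(b) $(x_0,y_0)\notin\eta(u_it_\tau v_j)$ if $\gamma$ opens $g$.*

*Then $\gamma w\subseteq s$ is refuted by a coordinate with rising regions.*

*Proof.* Take the regions for $\Gamma$ from Lemma B.2, with $x^*=x_0$. Then $(o,y_0)\in\eta(\gamma w)$, and every polygon $\eta(gu_it_\tau v_j)$ lies in $[o,\infty)\times[y_0,\infty)$.

None of these polygons contains $(o,y_0)$. Indeed, the value reached after $g$ would be at most $x_0$ by Lemma B.2 and at least $x_0$ by (a). Then $\gamma$ would open $g$, contradicting (b). These finitely many closed sets therefore lie in a half-plane $(x-o)+(y-y_0)\ge\varepsilon$ with rational $\varepsilon>0$. Take this half-plane as $\eta(s)$. ∎

Let $U=\{u_i\bar u_p\mid0\le i,p\le n\}$ and $V=\{\bar v_qv_j\mid0\le q,j\le n\}$. Given maps $f_1,\dots,f_n$ and a word $\alpha$ of $a$-letters, let $f_\alpha$ be the map that applies $f_l$ for each letter $a_l$, from left to right.

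**Lemma B.4.** *For every word $\alpha\notin U$ of $a$-letters, there are increasing rational affine maps $f_1,\dots,f_n$ with $f_\alpha(0)>f_{\alpha'}(0)$ for all $\alpha'\in U$.*

*Proof.* Let $N_l$ be the number of occurrences of $a_l$ in $\alpha$, and put $N_0=N_{n+1}=1$. For $0\le l\le n$, let $\nu_l=N_l-N_{l+1}$. These integers sum to 0. For rationals $\phi_0,\dots,\phi_n$, consider the translations $f_l(x)=x+\psi_l$ with $\psi_l=\phi_l-\phi_{l-1}$. They satisfy
$$f_\alpha(0)=\phi_n-\phi_0+\sum_l\nu_l\phi_l,\qquad f_{u_i\bar u_p}(0)=\phi_n-\phi_0+\phi_i-\phi_p.$$

*Case 1: the positive $\nu_l$ sum to at least 2.* Take $\phi_l=1$ if $\nu_l>0$, and $\phi_l=0$ otherwise.

*Case 2: $\nu_i=1$, $\nu_p=-1$, and all other $\nu_l$ vanish.* Then $\alpha$ has the same letter counts as $\alpha^*=u_i\bar u_p$. For each of these words, count the pairs of positions at which $a_l$ precedes $a_{l'}$. Let $D_{ll'}$ be the count for $\alpha$ minus the count for $\alpha^*$.

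For $l<l'$, the restriction of $\alpha^*$ to the letters $a_l,a_{l'}$ is either sorted or equal to $a_la_{l'}a_la_{l'}$. In both cases, no other arrangement of the same letters has the same number of such pairs. A word is determined by its two-letter restrictions, and $\alpha\ne\alpha^*$. Hence some $D_{ll'}$ is non-zero. Fix such an $l'$.

Choose $\phi$ with $\phi_i$ as its strict maximum and $\phi_p$ as its strict minimum. This is an open condition, so we can also ensure $\sum_lD_{ll'}\psi_l\ne0$. Then $\alpha$ and $\alpha^*$ have the same value at 0, and every other word of $U$ has a smaller one. Now change $f_{l'}$ to $x\mapsto(1+\varepsilon)x+\psi_{l'}$. The derivative of $f_\alpha(0)-f_{\alpha^*}(0)$ at $\varepsilon=0$ is $\sum_lD_{ll'}\psi_l$. A small rational $\varepsilon$ of the appropriate sign thus suffices.

*Case 3: all $\nu_l$ vanish.* Then $\alpha$ is a permutation of $u$ other than $u$. Write $\alpha=u_I\hat\alpha$ with $I$ maximal, and let $k=|\hat\alpha|$. Assign the identity to $a_1,\dots,a_I$. To the $h$-th letter of $\hat\alpha$, assign
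$$x\mapsto h+(k+1)(x-h+1).$$
This map sends $h-1$ to $h$, and every smaller integer to a negative integer. So $f_\alpha(0)=k$, and a negative integer stays negative under all the maps.

Consider $u_i\bar u_p$. If $i>I$, the value becomes negative at $a_{I+1}$, since this letter is not the first of $\hat\alpha$. If $i\le I$, then $u_i$ acts as the identity. As $\bar u_p$ repeats no letter, the value becomes negative unless the non-identity letters of $\bar u_p$ spell a prefix of $\hat\alpha$. In that case the final value is the length of the prefix. The prefix is proper, because $\bar u_p$ is sorted and $\hat\alpha$ is not. The final value is therefore always below $k$. ∎

### B.3. Excluding All Other Rules

Assume statement 3, and let $z\subseteq r$ be any non-entailed rule. We refute it by a coordinate with rising regions. Statement 2 then follows from Lemma 3.2.

**Step 1: heads other than $s$ and the $t_\tau$.** Give weight 1 to all relations outside $\Gamma$, and view $\mathcal Q$ as a rule base over all relations. If $\omega(z)\ne\omega(r)$, assign the line $y=x+\omega(r')$ to each relation $r'$. Otherwise apply Lemma B.2 with $\gamma=z$, which gives $(o,x^*)\in\eta(z)\setminus\eta(r)$. In both cases, enlarge the regions of $s$ and of all $t_\tau$ to $\mathbb R^2$. Now all rules of $\mathcal P$ are captured, and $z\subseteq r$ is still refuted.

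**Step 2: the shape of the body.** From now on, $r$ is $s$ or some $t_\tau$. If $r$ occurs in $z$, the length coordinate refutes the rule. Suppose next that $r=t_\tau$ and that $z$ contains a letter other than the $a_l$, the $b_l$ and $c$. Assign the diagonal to these three kinds of letters and to $t_\tau$, and assign $\mathbb R^2$ to all others. Then $\eta(z)=\mathbb R^2$, and the rule is refuted.

In the remaining cases $z$ does not contain $s$. Each row below is a coordinate for $\mathcal P$, where $\omega$ denotes the weight of the letter concerned. Provided $z$ meets the conditions of the earlier rows, a row refutes the rule unless $z$ also meets its own condition. The last two rows are used only for $r=s$.

| $\Gamma$ | $a_l$ | $b_l$ | middle | $s$ | Condition on $z$ |
|---|---|---|---|---|---|
| $y=x$ | $y=x$ | $y=x$ | $y=x+1$ | $y=x+1$ | exactly one middle letter |
| $y=x$ | $y=x$ | $\mathbb R^2$ | $x\ge0$ | $x\ge0$ | no $b$-letter before it |
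| $\mathbb R^2$ | $\mathbb R^2$ | $y=x$ | $y\ge0$ | $y\ge0$ | only $b$-letters after it |
| $y=x+\omega$ | $y=x$ | $y=x$ | $y=x$ | $y=x+K$ | $\Gamma$-letters have total weight $K$ |
| $y=x-\omega$ | $x\ge0$ | $\mathbb R^2$ | $x\ge0$ | $x\ge K$ | no $a$-letter before a $\Gamma$-letter |

For the last row, a violation means that the maximal $\Gamma$-prefix of $z$ has some weight $K'<K$. Then $\eta(z)$ contains a point with $x=K'$.

We may thus assume $z=\gamma\alpha m\beta$, where $\alpha$ consists of $a$-letters, $\beta$ consists of $b$-letters, and $m$ is a middle letter. If $r=s$, then $\gamma$ is a word over $\Gamma$ of weight $K$. If $r=t_\tau$, then $\gamma$ is empty and $m=c$.

**Step 3: bodies that can be refuted on one side.** Given increasing rational affine maps $f_l$, assign the diagonal to $\Gamma$, the graph of $f_l$ to $a_l$, and $\mathbb R^2$ to each $b_l$. Assign a half-plane $x\ge\theta_{r'}$ to each $r'$ that is a middle letter or $s$. This is a coordinate provided that, for all tests $\tau=(g,i,j,T)$ and all $p$,
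$$\theta_{t_\tau}\le f_{\bar u_p}^{-1}(\theta_c),\qquad\theta_s\le f_{u_i}^{-1}(\theta_{t_\tau}).$$
It refutes our rule if $\theta_m=f_\alpha(0)$ and $\theta_r>0$.

*Suppose $m=c$ and $\alpha\notin U$.* Take the maps from Lemma B.4 and put $\theta_c=f_\alpha(0)$. Give every $t_\tau$ the threshold $\theta=\min_pf_{\bar u_p}^{-1}(\theta_c)$, and put $\theta_s=\min_if_{u_i}^{-1}(\theta)$. Then
$$\theta\ge\theta_s=\min_{\alpha'\in U}f_{\alpha'}^{-1}(\theta_c)>0.$$

*Suppose $m=t_\tau$, with $\tau=(g,i,j,T)$, and $\alpha\ne u_i$.* Here $r=s$. The maps $f_l(x)=(n+1)x+l$ give distinct words distinct values at 0. Replacing every $+l$ by $-l$ if necessary, we have $f_\alpha(0)>f_{u_i}(0)$. Put $\theta_m=f_\alpha(0)$, and choose the threshold of every other $t_{\tau'}$ above all the values $f_{u_{i'}}(0)$. The conditions then hold for large $\theta_c$ and small $\theta_s>0$.

The cases $m=c$, $\beta\notin V$ and $m=t_\tau$, $\beta\ne v_j$ are symmetric. Read $\beta$ backwards, assign $\{(f_l(y),y)\mid y\in\mathbb R\}$ to $b_l$ and $\mathbb R^2$ to $\Gamma$ and to each $a_l$, and use half-planes $y\ge\theta_{r'}$.

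**Step 4: $z=\gamma u_it_\tau v_j$ with $\tau=(g,i,j,T)$.** As the rule is not entailed, $\gamma$ does not open $g$. Assign the diagonal to all $a_l$ and $b_l$, the quadrant $[0,\infty)^2$ to $t_\tau$, and $[1,\infty)^2$ to the other middle letters. Lemma B.3 applies with $(x_0,y_0)=(0,0)$.

**Step 5: $m=c$, $\alpha\in U$ and $\beta\in V$.** An *$x$-track* consists of rationals $x_l$ and $\lambda_l>0$ for $0\le l\le n$, and a bit $\delta$. We write $x'_l=x_l+\delta\lambda_l$, and require $x'_l\ge x_0$ for all $l$. A *$y$-track*, with values $y_l,\mu_l,y'_l$ and a bit of its own, is defined in the same way. Two tracks determine the rising regions
$$\eta(a_l)=(x_{l-1},x_l)+\mathbb R_+(\lambda_{l-1},\lambda_l),\qquad\eta(b_l)=(y_l,y_{l-1})+\mathbb R_+(\mu_l,\mu_{l-1}),$$
$$\eta(c)=(x'_n,y'_n)+\mathbb R_+(\lambda_n,\mu_n),$$
$$\eta(t_\tau)=\operatorname{conv}\{(x'_p,y'_q)\mid(p,q)\in T\}+\sum_{(p,q)\in T}\mathbb R_+(\lambda_p,\mu_q).$$
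Since $\eta(\bar u_pc\bar v_q)=(x'_p,y'_q)+\mathbb R_+(\lambda_p,\mu_q)$, the rules (1) are captured. Both $\eta(t_\tau)$ and $\eta(u_it_\tau v_j)$ lie in $[x_0,\infty)\times[y_0,\infty)$. Moreover, the latter contains $(x_0,y_0)$ iff $(x_i,y_j)\in\eta(t_\tau)$.

We choose the $x$-track according to $\alpha$.

- If $\alpha\ne u$, write $\alpha=u_{i^*}\bar u_{p^*}$, where $i^*\ne p^*$. The *broken track* has $x_{i^*}=0$ and $x_l=-1$ otherwise. It has $x'_{p^*}=0$ and $x'_l=1$ otherwise. Accordingly, $\delta=1$ and $\lambda_l=x'_l-x_l>0$.
- If $\alpha=u$, the *flat track* has $x_0=0$, with $x_l=1$ at centre indices and $x_l=2$ at side indices. It has $\delta=0$ and all $\lambda_l=1$.

The $y$-track is chosen in the same way from $\beta$, writing $\beta=\bar v_{q^*}v_{j^*}$ if $\beta\ne v$. In all cases $(x_0,y_0)\in\eta(\alpha c\beta)$. On a broken track this uses $x_{i^*}=x'_{p^*}$ or $y_{j^*}=y'_{q^*}$. Furthermore, $x'_p=x_0$ only if $\alpha=\bar u_p$, and $y'_q=y_0$ only if $\beta=\bar v_q$.

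Suppose first that $r=t_\tau$. The corner $(x_0,y_0)$ can lie in $\eta(t_\tau)$ only if it equals $(x'_p,y'_q)$ for some $(p,q)\in T$. Our rule would then be one of the rules (1). So it is refuted, once we assign $\mathbb R^2$ to $\Gamma$ and to $s$.

Now let $r=s$. By Lemma B.3, it suffices to show that $(x_i,y_j)\notin\eta(t_\tau)$ for every test $\tau=(g,i,j,T)$ such that $\gamma$ opens $g$.

*Case $\alpha\ne u$.* Suppose $(x_i,y_j)\in\eta(t_\tau)$. Since $x_i\le0\le x'_p$ and $\lambda_p>0$ for all $p$, we must have
$$i=i^*\quad\text{and}\quad y_j\in\operatorname{conv}\{y'_q\mid(p^*,q)\in T\}.$$
If $\beta\ne v$, this forces $j=j^*$ and $(p^*,q^*)\in T$. The rule then has the form (3), a contradiction.

If $\beta=v$, the $y$-track is flat. Then $\tau$ is not a ratio test, for which $y_j=1$ and all the $y'_q$ equal 2. Nor is it an escape test or a mirrored order test: there $i$ and all first entries in $T$ equal 0, whereas $i^*\ne p^*$. So $\tau$ is an unmirrored order test, with $j=0$ and $(p^*,0)\in T$. Again the rule has the form (3), a contradiction.

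*Case $\alpha=u$ and $\beta\ne v$.* This is the mirror image of the previous case.

*Case $\alpha=u$ and $\beta=v$.* As the rule is not entailed, $\gamma$ opens no escape gate. If it does not open $g_0$ either, only ratio tests matter. On the flat tracks, these have $(x_i,y_j)=(1,1)$ and $\eta(t_\tau)\subseteq[2,\infty)^2$, so we are done.

Otherwise $\gamma$ is critical, and $S(\gamma)$ has a solution. All its inequalities are strict and invariant under translation, so we may take the solution to be rational with $X_1,Y_1\ge1$. Replace the flat tracks by tracks with both bits equal to 0 and
$$x_0=y_0=0,\qquad x_{h^\circ}=X_h,\quad x_{h^\pm}=X_h\pm\varepsilon,\qquad y_{h^\circ}=Y_h,\quad y_{h^\pm}=Y_h\pm\varepsilon.$$
Put $\lambda_l=\mu_l=\varepsilon'$ at the indices $l=h^+$, and $\lambda_l=\mu_l=1$ elsewhere. For small rational $\varepsilon>0$, both sequences are strictly increasing. We still have $(x_0,y_0)\in\eta(ucv)$.

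For an unmirrored order test, $\eta(t_\tau)$ meets the line $y=y_0$ only in the segment between its two generating points. This segment misses $(x_i,y_0)$. The mirrored tests are symmetric.

For a selected constraint of type $<$ and small $\varepsilon$, the point $(x_{i^\circ},y_{j^\circ})$ lies strictly above the line through $(x_{p^-},y_{q^+})$ and $(x_{p'^-},y_{q'^+})$. The three generating points of $\eta(t_\tau)$ lie on or below this line, and all three generating directions equal $(1,\varepsilon')$. If $\varepsilon'>0$ is smaller than the slope of the line, all of $\eta(t_\tau)$ lies on or below it. Type $>$ is the mirror image, with directions $(\varepsilon',1)$. There are finitely many tests, so one choice of $\varepsilon$ and $\varepsilon'$ serves for all of them.

This exhausts the non-entailed rules. ∎

## C. Proof of Proposition 5.1

Membership is Proposition 3.3. For hardness, we use the following theorem (Mnëv, 1988; Shor, 1991; see Matoušek, 2014, Section 4). Suppose we are given an alternating map $\chi$ from the ordered triples of distinct elements of a finite set to $\{+,-\}$. It is $\exists\mathbb R$-complete to decide whether there are points $P_h\in\mathbb R^2$ such that each triple has the orientation prescribed by $\chi$.

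**Lemma C.1.** *Solvability of ratio systems is $\exists\mathbb R$-hard.*

*Proof.* We may assume that there are at least four elements. Find $o,o'$ with $\chi(o,o',h)=+$ for all other $h$. If there is no such pair, $\chi$ is not realizable, as a realization has a convex hull edge. In that case, output a fixed unsolvable system. For $h,h'\ne o$, write $h\prec h'$ if $\chi(o,h,h')=+$.

In any realization, $P_o$ is a vertex of the hull. Some affine function therefore vanishes at $P_o$ and is positive at all other points. Pass to the vectors $(P_h,1)\in\mathbb R^3$. Apply a linear map of positive determinant that sends $(P_o,1)$ to $(0,1,0)$ and has this function as its third component. Rescale the other vectors, by positive factors, to the form $(X_h,Y_h,1)$. All orientations are preserved, and
$$\det\big((0,1,0),(X_h,Y_h,1),(X_{h'},Y_{h'},1)\big)=X_{h'}-X_h .$$
So $h\prec h'$ iff $X_h<X_{h'}$. If $\prec$ is not a linear order, we again output an unsolvable system. Otherwise, number the elements other than $o$ as $1,\dots,N$ in this order.

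We have shown that if $\chi$ is realizable, its restriction to $1,\dots,N$ has a realization with $X_1<\dots<X_N$. The converse also holds: add $P_o=(0,L)$ for large $L$. A shear $Y_h\mapsto Y_h+CX_h$ with large $C$ makes the $Y_h$ increasing without changing any orientation. Finally, a triple $p<i<p'$ is positively oriented iff $\rho(X_p,X_i,X_{p'})>\rho(Y_p,Y_i,Y_{p'})$, and negatively oriented iff the opposite strict inequality holds. These constraints form the required system. ∎

Now let $L\in\forall^D\cdot\exists\mathbb R$, and fix an input $I$. By Lemma C.1, there are ratio systems $S_y$, computable from $(I,y)$ in polynomial time, such that $I\in L$ iff all $S_y$ are solvable. Adding unconstrained variables, we may assume that they have a common polynomial size $N$. List all $O(N^6)$ constraints of this size.

Build a Boolean circuit with input $y$ and one output per constraint, indicating whether that constraint belongs to $S_y$. Let $\Phi$ be the usual CNF formula whose satisfying assignments are the correct evaluations of the circuit. It has one variable per wire and no tautological clauses. Let $K$ be its number of variables.

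Take $\Gamma=\{\mathsf0,\mathsf1,*,\bullet\}$, all of weight 1, and
$$\mathcal Q=\{\mathsf0\subseteq*,\ \mathsf1\subseteq*,\ \mathsf0\subseteq\bullet,\ \mathsf1\subseteq\bullet\}.$$
The order gate consists of $K$ copies of $\bullet$. Each clause has an escape gate, with the falsifying bits at the positions of its variables and $*$ elsewhere. The gate $g_\kappa$ has $\mathsf1$ at the output for $\kappa$ and $*$ elsewhere.

A critical word is a word over $\{\mathsf0,\mathsf1,\bullet\}$. If it contains $\bullet$, it opens no gate $g_\kappa$, so it selects the empty system. A bit string is critical iff it satisfies $\Phi$, and it then selects $S_y$ for the input $y$ that it contains. By Proposition 4.3, the rule base of this selector is capturable iff $I\in L$. The relations $*$, $\bullet$ and $t_\tau$ have height one and are regular, and $s$ has height two. ∎

## D. Proofs of Proposition 5.2 and Corollary 5.3

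The following tiling problem is NEXP-complete (Fürer, 1984; Papadimitriou, 1994, Chapter 20). The input consists of a finite set $\Sigma$ of tiles, a tile $\sigma_0$, sets $\mathrm{Hor},\mathrm{Ver}\subseteq\Sigma^2$, and an integer $W\ge2$ in binary. The question is whether a $W\times W$ square can be tiled with $\sigma_0$ in the first cell, all horizontally adjacent pairs in $\mathrm{Hor}$, and all vertically adjacent pairs in $\mathrm{Ver}$. We read a square row by row, as a word of $K=W^2$ tiles.

The tiles are relations of weight 1. For $2^h\le K$, add a relation $*_h$ of weight $2^h$, with rules $\sigma\subseteq*_0$ for all $\sigma\in\Sigma$, and $*_{h-1}*_{h-1}\subseteq*_h$. For $m\le K$, let $[m]$ be the word in the $*_h$ given by the binary expansion of $m$. The tile words that open $[m]$ are exactly those of length $m$. Add a disjoint copy $\bullet_h$ of these relations, with the same rules, and let $g_0$ be the copy of $[K]$.

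For a word $e_0$ and integers $m\ge1$ and $D\ge0$, we define $\mathrm{Slide}(e_0,m,D)$ as follows. Choose $k=O(\log(D+2))$ positive integers $d_1,\dots,d_k$ whose subset sums are exactly $0,\dots,D$. Initial powers of two and a remainder will do. Add fresh relations $e_h$ of weight $\omega(e_{h-1})+md_h$, with rules
$$e_{h-1}[md_h]\subseteq e_h,\qquad[md_h]\,e_{h-1}\subseteq e_h.$$
Let $\mathrm{Slide}(e_0,m,D)=e_k$. A tile word opens $e_k$ iff, for some $0\le a\le D$, it consists of $am$ arbitrary tiles, then a word opening $e_0$, then $(D-a)m$ arbitrary tiles.

The escape gates, all of weight $K$, are:

- $\sigma[K-1]$ for each $\sigma\ne\sigma_0$;
- $\mathrm{Slide}(\mathrm{Slide}(\sigma\sigma',1,W-2),W,W-1)$ for each $(\sigma,\sigma')\notin\mathrm{Hor}$;
- $\mathrm{Slide}(\sigma[W-1]\sigma',1,K-W-1)$ for each $(\sigma,\sigma')\notin\mathrm{Ver}$.

A tile word of length $K$ opens no escape gate iff it is a valid tiling. Finally, take $N=3$ and list the two opposite constraints comparing $\rho(X_1,X_2,X_3)$ with $\rho(Y_1,Y_2,Y_3)$. Give both the gate $[K]$. This selector has polynomial size.

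A critical word consists of tiles and relations $\bullet_h$. If it contains some $\bullet_h$, it selects the empty system. Otherwise it is a valid tiling and selects both constraints, which are incompatible. Every valid tiling is critical. By Proposition 4.3, the rule base is capturable iff no tiling exists. This proves Proposition 5.2.

If capturability were in coNP, we would have $\mathrm{NEXP}\subseteq\mathrm{NP}$. If it were in NP, we would have $\mathrm{coNEXP}\subseteq\mathrm{NP}$, and hence $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both conclusions contradict the nondeterministic time hierarchy theorem. A polynomial-time sufficient condition that missed only finitely many capturable rule bases could be completed by a finite table. This would put capturability in P. Corollary 5.3 follows. ∎

## E. Proof of Proposition 6.1

Let $N=2k+4$, and write $\xi_h=(X_h-X_1)/(X_N-X_1)$ and $\zeta_h=(Y_h-Y_1)/(Y_N-Y_1)$. Consider the ratio system
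$$\rho(X_1,X_{h-1},X_h)<\rho(Y_1,Y_h,Y_N)<\rho(X_1,X_h,X_N)\qquad(3\le h\le k+2),$$
$$\rho(X_1,X_h,X_N)<\rho(Y_1,Y_h,Y_N)<\rho(X_h,X_{h+1},X_N)\qquad(k+3\le h\le2k+2).$$
The first line reads $\xi_{h-1}/\xi_h<\zeta_h<\xi_h$. The second reads $(1-\xi_{h+1})/(1-\xi_h)<1-\zeta_h<1-\xi_h$.

The system is solvable. Take $\xi_1=\zeta_1=0$ and $\xi_{k+2}=1/3$. Put $\xi_{h-1}=\xi_h^4$ for $3\le h\le k+2$, and $\zeta_h=\xi_h^2$ for $2\le h\le k+2$. Complete this by $\xi_{N+1-h}=1-\xi_h$ and $\zeta_{N+1-h}=1-\zeta_h$.

In every solution, the first line gives $\xi_{h-1}<\xi_h^2$ and the second gives $1-\xi_{h+1}<(1-\xi_h)^2$. Since $\xi_{k+2}\le1/2$ or $1-\xi_{k+3}<1/2$, it follows that
$$0<\min(\xi_2,\,1-\xi_{N-1})<2^{-2^k}.\tag{5}$$

Let $\mathcal P_k$ be the rule base of Example 4.4 for this system, and let $\gamma$ be the single element of $\Gamma$. It has $O(k)$ rules of length $O(k)$. By Proposition 4.3, it is capturable with rational polygons. Let $\mathcal G_k$ be a path labelled $\gamma ucv$ from $e$ to $f$, with distinct entities. By Section B.1, the fact $s(e,f)$ is not entailed.

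Suppose the entity vectors capture $\mathcal G_k$ but not $s(e,f)$. In some coordinate, their values then satisfy the hypotheses of Lemma B.1. The first claim follows from (5).

For the second claim, suppose all coefficients are integers of absolute value at most $2^B$. By Lemma 3.2, some factor of $\eta$ refutes $\gamma ucv\subseteq s$. In this factor, some path labelled $\gamma ucv$ has endpoints that violate one of the inequalities defining the region of $s$.

Consider the linear program that maximizes a number $\delta\le1$, subject to the path constraints and to this inequality being violated by at least $\delta$. It has $D=2n+4=O(k)$ variables and a positive optimum. Some optimal point is obtained by solving a non-singular square subsystem and setting the remaining variables to zero. By Cramer's rule, its entries are integers of absolute value at most $D!\,2^{BD}$, divided by a common denominator.

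Lemma B.1 applies to this point. The minimum in (5) is thus a positive quotient of two integers of absolute value at most $2\,D!\,2^{BD}$. Hence $2\,D!\,2^{BD}>2^{2^k}$, which gives $B=\Omega(2^k/k)$. ∎
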